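\documentclass[12pt,authoryear]{elsarticle}
\journal{}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\leqdef}{\vcentcolon=}

\begin{document}

\begin{frontmatter}

\title{\textbf{A Short Derivation of the Spectra \\ of the BHEP Integral Operators}}
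\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limiting null distribution of the Baringhaus--Henze--Epps--Pulley (BHEP) statistic for multivariate normality is governed by the eigenvalues of a Gaussian integral operator with a finite-rank correction. In 2026, Ebner, Edelmann, Henze, Ouimet, and Richards found these eigenvalues for all dimensions and all smoothing parameters. This paper gives a shorter proof of their theorem, including multiplicities, strict interlacing, and the exceptional pole cases. In the reproducing kernel Hilbert space of the Gaussian kernel, the correction is an orthogonal projection. One generating function and one Gaussian integral then turn every angular sector into the same problem: a geometric diagonal operator compressed to the sequences orthogonal to polynomials of low degree. A dimension count and a sign argument solve that problem. The proof needs no Mehler formula, no Hermite or Laguerre identities, and no Fredholm theory, and it treats dimension one together with the others. The companion theorem on the Henze--Zirkler operator is also recovered.
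\end{abstract}

\begin{keyword}
BHEP test, covariance operator, eigenvalue problem, Gaussian kernel, interlacing, multivariate normality, reproducing kernel Hilbert space
\MSC[2020]{Primary: 45C05, 47G10; Secondary: 46E22, 62E20, 62H15}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The BHEP tests assess multivariate normality by comparing the empirical characteristic function of a standardized sample with that of the standard normal law. They originate in the univariate test of \citet{EppsPulley1983}, its multivariate version by \citet{BaringhausHenze1988}, and the one-parameter family of \citet{HenzeZirkler1990}. Let $\bb{Y}_1,\ldots,\bb{Y}_n$ be a sample in $\R^d$ standardized by its own mean and covariance matrix, and write $\mu_{\beta}$ for the law $N_d(\bb{0},\beta^2I_d)$, where $\beta>0$. The statistic is
\[
T_{n,\beta} \leqdef n\int_{\R^d}\bigg|\frac1n\sum_{j=1}^n e^{\ii\bb{t}^{\top}\bb{Y}_j}-e^{-\|\bb{t}\|^2/2}\bigg|^2\,\rd\mu_{\beta}(\bb{t}).
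\]
For normal data, \citet{HenzeWagner1997} showed that $T_{n,\beta}$ converges in law to $T_{\beta}(d)=\sum_j\lambda_jN_j^2$, with independent standard normal $N_j$. The weights $\lambda_j$ are the eigenvalues of the integral operator $A=A_{\beta,d}$ on $L^2(\mu_{\beta})$ with kernel
\begin{equation}\label{eq:K}
K(\bb{s},\bb{t}) \leqdef e^{-\|\bb{s}-\bb{t}\|^2/2}-\Big\{1+\bb{s}^{\top}\bb{t}+\tfrac12(\bb{s}^{\top}\bb{t})^2\Big\}e^{-(\|\bb{s}\|^2+\|\bb{t}\|^2)/2}.
\end{equation}
\citet{HenzeZirkler1990} had described the same limit by a different operator $\widetilde A$ on $L^2(\mu_1)$.

These eigenvalues were found only recently. For $d=1$, \citet{EbnerHenze2023} obtained a determinant equation. \citet{Gkoumas2026}, also for $d=1$, proved simplicity and parity alternation by total positivity and classified the coincidences with the unperturbed eigenvalues. The problem in arbitrary dimension was solved by \citet[Theorem~3.1]{Ebner2026}, and \citet{EbnerHenze2026} have since used that solution as a benchmark for approximate $p$-values.

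The proof of \citet{Ebner2026} is the closest earlier work and, as far as we know, the only proof for general $d$. It rests on five propositions and a lemma. Mehler's formula diagonalizes the Gaussian part of $K$, the Hermite and Laguerre differential equations provide a change to a spherical basis, and the correction is expanded in that basis by Laguerre integrals and spherical moments, with a separate calculation for $d=1$. The radial sector then requires a rank-two perturbation analysis, an entire expansion of a Fredholm determinant, and two successive rank-one compressions.

This paper proves the same theorem from three observations.
\begin{enumerate}
\item Let $B$ be the operator given by the first term of \eqref{eq:K}. Then $A=PB$, where $P$ is an orthogonal projection in the reproducing kernel Hilbert space of that term. A projection is determined by its null space, so the coefficients of the correction need not be calculated.
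\item In each angular sector there is a family of Gaussians $G_z$ on which $B$ acts by rescaling $z$. The Taylor coefficients of $G_z$ at $z=0$ are eigenfunctions of $B$, and its first Taylor coefficients at $z=1$ span the functions that $P$ removes. Comparing the two expansions gives completeness, the norms, and the constraints without further integration.
\item The resulting eigenvalue equation is $(\rho^k-x)u_k=p(k)$, with $p$ a polynomial. Strict interlacing and simplicity follow without dividing by $\rho^k-x$, so one argument covers ranks one and two, at and away from the poles.
\end{enumerate}

Several ingredients are borrowed. The theorems, the splitting into angular sectors, and the use of compressions on sequence spaces are due to \citet{Ebner2026}. They use the monomial expansion \eqref{eq:features} to prove that $A$ is nonnegative and trace class, as we do, and our sign argument extends one that they apply away from the poles. The Hilbert space is a real form of the space of \citet{Bargmann1961}; see \citet{Steinwart2006} and \citet{Minh2010} for its connection with the Gaussian kernel. The family $G_z$ is a rescaled Laguerre generating function, and the integral \eqref{eq:Hecke} is a form of Hecke's identity \citep[Chapter~IV]{SteinWeiss1971}. For $d=1$, \citet{Gkoumas2026} compute the coefficients of the correction with the Hermite generating function. Secular equations for linearly constrained eigenvalue problems are classical \citep{Golub1973}, as is the Courant--Fischer dimension count. The contribution here is the route that combines these tools.

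Section~\ref{sec:definitions} fixes the notation and lists the textbook facts that are used. The two theorems appear in Section~\ref{sec:results}, the three auxiliary results in Section~\ref{sec:reduction}, and all proofs in Section~\ref{sec:proofs}. Section~\ref{sec:limit} returns to the null distribution.

\section{Definitions and notation}\label{sec:definitions}

Fix $d\in\N=\{1,2,\ldots\}$ and $\beta>0$, and put $\N_0\leqdef\N\cup\{0\}$. Hilbert spaces are real, and $\langle\cdot,\cdot\rangle_{\beta}$ and $\|\cdot\|_{\beta}$ refer to $L^2(\mu_{\beta})$. With the usual multi-index notation, set
\[
g(\bb{t})\leqdef e^{-\|\bb{t}\|^2/2},\qquad
\phi_{\bb{\nu}}(\bb{t})\leqdef\frac{\bb{t}^{\bb{\nu}}g(\bb{t})}{\sqrt{\bb{\nu}!}},\qquad
(Bf)(\bb{s})\leqdef\int_{\R^d}g(\bb{s}-\bb{t})f(\bb{t})\,\rd\mu_{\beta}(\bb{t}).
\]
Let $q\in(0,1)$ be determined by $\beta^2=q/(1-q)^2$, so that $q+q^{-1}=2+\beta^{-2}$, and let
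\[
\rho\leqdef q^2,\qquad c_{\beta}\leqdef(1-q)^d=\beta^{-d}q^{d/2}.
\]
Write $(a)_k\leqdef a(a+1)\cdots(a+k-1)$, with $(a)_0=1$, and $(z;\rho)_{\infty}\leqdef\prod_{k\geq0}(1-z\rho^k)$. For $a>0$ and $j,k\in\N_0$, define
\[
w_{a,k}\leqdef\frac{(a)_k}{k!}\rho^k,\qquad
\Q_{a,j}(x)\leqdef\sum_{k=0}^{\infty}\frac{k^jw_{a,k}}{\rho^k-x},\qquad x\in\C\setminus\{0,1,\rho,\rho^2,\ldots\},
\]
where $0^0=1$. The numbers $\rho^m$, $m\in\N_0$, are called the poles. Note that $\sum_kw_{a,k}z^k=(1-\rho z)^{-a}$ for $|z|<1/\rho$.

Let $\mathcal{S}_a$ be the Hilbert space of sequences $u=(u_k)_{k\in\N_0}$ with $\|u\|^2=\sum_kw_{a,k}u_k^2<\infty$. It contains every sequence of polynomial growth. For $r\in\N_0$, put
\[
\mathcal{N}_{a,r}\leqdef\Big\{u\in\mathcal{S}_a:\ \sum_{k}k^jw_{a,k}u_k=0\ \text{ for } 0\leq j<r\Big\},\qquad (Du)_k\leqdef\rho^ku_k.
\]
Let $\Pi_{a,r}$ be the orthogonal projection onto $\mathcal{N}_{a,r}$, and let $C_{a,r}$ be the restriction of $\Pi_{a,r}D$ to $\mathcal{N}_{a,r}$. In particular, $C_{a,0}=D$.

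Besides the spectral theorem for compact self-adjoint operators, the proof of the main theorem uses three standard facts. For the first two, see \citet[Chapters~1 and~5]{Axler2001}.
\begin{enumerate}
\item[(F1)] The homogeneous harmonic polynomials of degree $\ell$ on $\R^d$ form a space of dimension $h_{d,\ell}=\binom{d+\ell-1}{\ell}-\binom{d+\ell-3}{\ell-2}$, where the second term is omitted for $\ell<2$. Different degrees are orthogonal on the unit sphere. The products $\|\bb{t}\|^{2i}Y(\bb{t})$, with $Y$ homogeneous harmonic and $2i+\deg Y\leq n$, span the polynomials of degree at most $n$.
\item[(F2)] The mean of a harmonic polynomial over a sphere is its value at the center. The same therefore holds for its mean under an isotropic normal law.
\item[(F3)] Polynomials are dense in $L^2(\mu_{\beta})$. Consequently, if $\chi$ is bounded and almost everywhere nonzero, the polynomial multiples of $\chi$ are dense: a function $f$ orthogonal to them satisfies $\chi f=0$.
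\end{enumerate}

For each degree, choose a basis of the homogeneous harmonic polynomials that is orthogonal on the sphere, and let $\mathcal{Y}$ be the union of these bases. The \emph{sector} $\V_Y$ of $Y\in\mathcal{Y}$ consists of the functions in $L^2(\mu_{\beta})$ that equal $Y$ times a radial function. By polar coordinates, the sectors are closed and mutually orthogonal. The sector of degree $0$ is called radial, and so are the eigenvalues of $A$ on it. When $d=1$, the sphere is $\{-1,1\}$, $\mathcal{Y}=\{1,t\}$, and the sectors consist of the even and the odd functions.

\section{The two spectral problems and main results}\label{sec:results}

\subsection{The Henze--Wagner operator}

For $k\in\N_0$, let
\[
\pi_k\leqdef(1-\rho)^{d/2}w_{d/2,k},\qquad y_k\leqdef\frac{dq-2(1-\rho)k/q}{\sqrt{2d}},\qquad\bb{v}_k\leqdef(1,y_k)^{\top},
\]
and define
\begin{equation}\label{eq:D0}
\mathcal{D}_0(z)\leqdef(zc_{\beta};\rho)_{\infty}\det\bigg[I_2+z\sum_{k=0}^{\infty}\frac{c_{\beta}\rho^k\pi_k}{1-zc_{\beta}\rho^k}\bb{v}_k\bb{v}_k^{\top}\bigg].
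\end{equation}
The main result is Theorem~3.1 of \citet{Ebner2026}.

\begin{theorem}[Spectrum of the Henze--Wagner operator]\label{thm:main}
For all $d\in\N$ and $\beta>0$, the sectors are invariant under $A$, and the following statements hold.

\emph{(i) Unchanged sectors.} If $\ell\geq3$ and $h_{d,\ell}>0$, the sectors of degree $\ell$ contribute the eigenvalues $c_{\beta}q^{\ell+2k}$, $k\in\N_0$, each with multiplicity $h_{d,\ell}$.

\emph{(ii) Degree $1$.} For each $m\in\N_0$, the function $\Q_{d/2+1,0}$ has exactly one zero $x_{1,m}$ in $(\rho^{m+1},\rho^m)$. The sectors of degree $1$ contribute $\lambda_{1,m}=c_{\beta}qx_{1,m}$ with multiplicity $d$.

\emph{(iii) Degree $2$.} Let $d\geq2$. For each $m\in\N_0$, the function $\Q_{d/2+2,0}$ has exactly one zero $x_{2,m}$ in $(\rho^{m+1},\rho^m)$. The sectors of degree $2$ contribute $\lambda_{2,m}=c_{\beta}q^2x_{2,m}$ with multiplicity $(d-1)(d+2)/2$.

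\emph{(iv) Radial sector.} The radial eigenvalues $\lambda_{0,0}>\lambda_{0,1}>\cdots$ are simple in their sector and satisfy
\begin{equation}\label{eq:interlacing}
c_{\beta}\rho^{m+2}<\lambda_{0,m}<c_{\beta}\rho^m,\qquad m\in\N_0.
\end{equation}
If $x\in(0,1)$ is not a pole, then $c_{\beta}x$ is a radial eigenvalue exactly when
\begin{equation}\label{eq:nonpole}
\Q_{d/2,0}(x)\Q_{d/2,2}(x)-\Q_{d/2,1}(x)^2=0.
\end{equation}
The number $c_{\beta}\rho^m$ is a radial eigenvalue exactly when
\begin{equation}\label{eq:pole}
\sum_{k\neq m}\frac{(k-m)^2w_{d/2,k}}{\rho^k-\rho^m}=0.
\end{equation}
The singularities of $\mathcal{D}_0$ are removable, and the radial eigenvalues are exactly the reciprocals of the positive zeros of its entire extension.

\emph{(v) Exhaustiveness.} The operator $A$ is nonnegative, trace class, and injective. Parts \textup{(i)--(iv)} list its whole nonzero spectrum, with multiplicities added where values coincide. The eigenvalues accumulate at zero, which is not itself an eigenvalue.
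\end{theorem}

\subsection{The Henze--Zirkler operator}

Put $\tau_j\leqdef\beta^2/(1+j\beta^2)$ and $M_{\bb{x}}\leqdef\bb{x}\bb{x}^{\top}-I_d$. The operator $\widetilde A$ on $L^2(\mu_1)$ has the kernel of \citet[Theorem~3.1]{HenzeZirkler1990}, which in this notation reads
\begin{equation}\label{eq:HZ}
h^*(\bb{x},\bb{y})\leqdef e^{-\beta^2\|\bb{x}-\bb{y}\|^2/2}-\frac{\eta_1(\bb{x},\bb{y})+\eta_1(\bb{y},\bb{x})}{(1+\beta^2)^{d/2}}+\frac{\eta_2(\bb{x},\bb{y})}{(1+2\beta^2)^{d/2}},
\end{equation}
where
\begin{align*}
\eta_1(\bb{x},\bb{y})&\leqdef e^{-\tau_1\|\bb{x}\|^2/2}\Big\{1+\tau_1\bb{x}^{\top}\bb{y}-\frac{\tau_1}{2}\tr M_{\bb{y}}+\frac{\tau_1^2}{2}\bb{x}^{\top}M_{\bb{y}}\bb{x}\Big\},\\
\eta_2(\bb{x},\bb{y})&\leqdef1+\tau_2\bb{x}^{\top}\bb{y}-\frac{\tau_2}{2}\tr(M_{\bb{x}}+M_{\bb{y}})+\frac{\tau_2^2}{4}\big\{\tr M_{\bb{x}}\tr M_{\bb{y}}+2\tr(M_{\bb{x}}M_{\bb{y}})\big\}.
\end{align*}
Let $\widetilde B$ be the operator given by the first term of \eqref{eq:HZ}. Let $\mathcal{P}_{\leq2}$ be the polynomials of degree at most two, and let $\Pi_{\geq3}$ be the orthogonal projection of $L^2(\mu_1)$ onto $\mathcal{P}_{\leq2}^{\perp}$. Finally, let $\X:L^2(\mu_1)\to L^2(\mu_{\beta})$ be given by $(\X f)(\bb{t})\leqdef\langle\zeta(\cdot,\bb{t}),f\rangle_1$, where
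\[
\zeta(\bb{x},\bb{t})\leqdef\Phi_{\bb{t}}(\bb{x})-g(\bb{t})\big(1+\bb{t}^{\top}\bb{x}-\tfrac12\bb{t}^{\top}M_{\bb{x}}\bb{t}\big),\qquad
\Phi_{\bb{t}}(\bb{x})\leqdef\cos(\bb{t}^{\top}\bb{x})+\sin(\bb{t}^{\top}\bb{x}).
\]
The companion result is Theorem~3.3 of \citet{Ebner2026}; for $d=1$, a factorization of this kind is also given by \citet{Gkoumas2026}. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Spectrum of the Henze--Zirkler operator]\label{thm:HZ}
The following statements hold for all $d\in\N$ and $\beta>0$.

\emph{(i)} The operator $\X$ is Hilbert--Schmidt, $A=\X\X^*$, and $\widetilde A=\X^*\X=\Pi_{\geq3}\widetilde B\Pi_{\geq3}$. Thus $\widetilde A$ is nonnegative, self-adjoint, and trace class.

\emph{(ii)} The operators $\widetilde A$ and $A$ have the same positive eigenvalues and multiplicities.

\emph{(iii)} The null space of $\widetilde A$ is $\mathcal{P}_{\leq2}$, of dimension $(d+1)(d+2)/2$.

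\emph{(iv)} For $\lambda>0$, the maps $\lambda^{-1/2}\X$ and $\lambda^{-1/2}\X^*$ are mutually inverse isometries between the $\lambda$-eigenspaces of $\widetilde A$ and $A$. On $\mathcal{P}_{\leq2}^{\perp}$, the operator $\widetilde A$ is unitarily equivalent to $A$.

\emph{(v)} The two operators have the same Fredholm determinant $\prod_j(1-z\lambda_j)$, and both have trace $1-(1+2\beta^2)^{-d/2}\{1+d\tau_2+d(d+2)\tau_2^2/2\}$.
\end{theorem}

\section{Diagonalization and reduction to sequences}\label{sec:reduction}

Let $\F$ be the set of functions $f=\sum_{\bb{\nu}\in\N_0^d}f_{\bb{\nu}}\phi_{\bb{\nu}}$ with $\|f\|_{\F}^2\leqdef\sum_{\bb{\nu}}f_{\bb{\nu}}^2<\infty$. Let $P$ be the map on $\F$ that deletes the terms with $|\bb{\nu}|\leq2$.

\begin{proposition}[The correction is a projection]\label{prop:projection}
The set $\F$ is a Hilbert space with orthonormal basis $(\phi_{\bb{\nu}})$, continuously embedded in $L^2(\mu_{\beta})$. The map $P$ is the orthogonal projection in $\F$ with null space $g\mathcal{P}_{\leq2}$. The operator $B$ maps $L^2(\mu_{\beta})$ boundedly into $\F$, and
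\begin{equation}\label{eq:APB}
A=PB,\qquad\langle Bf,h\rangle_{\F}=\langle f,h\rangle_{\beta},\qquad f\in L^2(\mu_{\beta}),\ h\in\F.
\end{equation}
On $L^2(\mu_{\beta})$, the operator $A$ is self-adjoint, nonnegative, trace class, and injective.
\end{proposition}

For $Y\in\mathcal{Y}$ of degree $\ell$, put $a\leqdef d/2+\ell$ and $\sigma(z)\leqdef q(1-z)/(1-\rho z)$. Define real functions $e_{Y,k}$ by the Taylor expansion
\begin{equation}\label{eq:G}
G_z(\bb{t})\leqdef(1-\rho z)^{-a}\,Y(\bb{t})g(\bb{t})\,e^{\sigma(z)\|\bb{t}\|^2/2}=\sum_{k=0}^{\infty}z^ke_{Y,k}(\bb{t}),\qquad|z|<1/\rho.
\end{equation}
The reason for this choice is that $B$ transforms the exponent $\sigma$ by the M\"obius map $\sigma\mapsto1/(q+q^{-1}-\sigma)$, which becomes $z\mapsto\rho z$ in the coordinate $z$. Let $r_{\ell}$ be the number of $i\in\N_0$ with $\ell+2i\leq2$. Thus
\[
r_0=2,\qquad r_1=r_2=1,\qquad r_{\ell}=0\quad(\ell\geq3).
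\]

\begin{proposition}[One model for all sectors]\label{prop:model}
The space $L^2(\mu_{\beta})$ is the orthogonal sum of the sectors, and each sector is invariant under $A$. If $Y\in\mathcal{Y}$ has degree $\ell$, $a=d/2+\ell$, and $x>0$, then $J_Yu\leqdef\sum_ku_ke_{Y,k}$ defines a linear bijection from $\ker(C_{a,r_{\ell}}-xI)$ onto $\V_Y\cap\ker(A-c_{\beta}q^{\ell}xI)$.
\end{proposition}

The spectral problem is thereby reduced to the following statement about sequences.

\begin{lemma}[Compression by moment constraints]\label{lem:compression}
Let $a>0$ and $r\in\N$. The operator $C_{a,r}$ has an orthonormal basis of eigenvectors with eigenvalues $x_0\geq x_1\geq\cdots>0$, and the following statements hold.

\emph{(i)} One has $\rho^{m+r}<x_m<\rho^m$ for all $m\in\N_0$.

\emph{(ii)} Every eigenvalue is simple.

\emph{(iii)} A number $x>0$ that is not a pole is an eigenvalue if and only if
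\[
\det[\Q_{a,i+j}(x)]_{0\leq i,j<r}=0.
\]

\emph{(iv)} For $r=2$, the pole $\rho^m$ is an eigenvalue if and only if
\[
\sum_{k\neq m}\frac{(k-m)^2w_{a,k}}{\rho^k-\rho^m}=0.
\]
\end{lemma}

\section{Proofs}\label{sec:proofs}

Proposition~\ref{prop:model} uses Proposition~\ref{prop:projection}, while Lemma~\ref{lem:compression} is independent of both. Sections~\ref{subsec:projection}--\ref{subsec:main} make up the whole proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:projection}}\label{subsec:projection}

Expanding the last factor of $g(\bb{s}-\bb{t})=g(\bb{s})g(\bb{t})e^{\bb{s}^{\top}\bb{t}}$ gives
\begin{equation}\label{eq:features}
g(\bb{s}-\bb{t})=\sum_{\bb{\nu}}\phi_{\bb{\nu}}(\bb{s})\phi_{\bb{\nu}}(\bb{t}),\qquad K(\bb{s},\bb{t})=\sum_{|\bb{\nu}|\geq3}\phi_{\bb{\nu}}(\bb{s})\phi_{\bb{\nu}}(\bb{t}).
\end{equation}
In particular, $\sum_{\bb{\nu}}\phi_{\bb{\nu}}(\bb{t})^2=1$, and hence $\sum_{\bb{\nu}}\|\phi_{\bb{\nu}}\|_{\beta}^2=1$. By the Cauchy--Schwarz inequality, the series of any $f\in\F$ converges absolutely everywhere, and $|f|\leq\|f\|_{\F}$. Since $f/g$ is then an everywhere convergent power series, $f$ vanishes almost everywhere only if all $f_{\bb{\nu}}$ vanish. This proves the assertions about $\F$ and $P$.

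The partial sums in \eqref{eq:features} are bounded by one, so dominated convergence yields
\begin{equation}\label{eq:AB}
Bf=\sum_{\bb{\nu}}\langle f,\phi_{\bb{\nu}}\rangle_{\beta}\,\phi_{\bb{\nu}},\qquad Af=\sum_{|\bb{\nu}|\geq3}\langle f,\phi_{\bb{\nu}}\rangle_{\beta}\,\phi_{\bb{\nu}}.
\end{equation}
These formulas give $\|Bf\|_{\F}\leq\|f\|_{\beta}$ and \eqref{eq:APB}. They also exhibit $A$ as a sum of nonnegative self-adjoint rank-one operators with summable traces. If $Af=0$, then $f$ is orthogonal to every $\phi_{\bb{\nu}}$ with $|\bb{\nu}|\geq3$, and so to every polynomial multiple of $t_1^3g(\bb{t})$. By (F3), $f=0$. \qed

\subsection{Proof of Proposition~\ref{prop:model}}\label{subsec:model}

Fix $Y\in\mathcal{Y}$ of degree $\ell$, and write $e_k=e_{Y,k}$ and $r=r_{\ell}$. Observe that
\begin{equation}\label{eq:weight}
g(\bb{t})^2\,\rd\mu_{\beta}(\bb{t})=(2\pi\beta^2)^{-d/2}e^{-(q+q^{-1})\|\bb{t}\|^2/2}\,\rd\bb{t}.
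\end{equation}

\emph{Step 1: Polynomial sequences and completeness.} The number
\[
q+q^{-1}-2\sigma(z)=(q^{-1}-q)\frac{1+\rho z}{1-\rho z}
\]
has positive real part for $|z|<1/\rho$. Fix $R\in(1,1/\rho)$. By \eqref{eq:weight}, $\int|G_z|^2\,\rd\mu_{\beta}$ is bounded on the circle $|z|=R$, and by Parseval's identity its mean over that circle is $\sum_kR^{2k}\|e_k\|_{\beta}^2$. Thus $e_k\in\V_Y$ and $\|e_k\|_{\beta}=O(R^{-k})$. For $0\leq z\leq1$, the series \eqref{eq:G} and its $z$-derivatives therefore converge in $L^2(\mu_{\beta})$ as well as pointwise. Since $\sigma(1)=0$ and $\sigma'(1)\neq0$,
\begin{equation}\label{eq:key}
\sum_{k=0}^{\infty}k^ne_k(\bb{t})=(z\partial_z)^nG_z(\bb{t})\Big|_{z=1}=p_n(\|\bb{t}\|^2)\,Y(\bb{t})g(\bb{t}),\qquad n\in\N_0,
\end{equation}
where $p_n$ is a polynomial of degree exactly $n$, with leading coefficient $(1-\rho)^{-a}\{\sigma'(1)/2\}^n$.

By \eqref{eq:key} and (F1), the closed span of all the $e_{Y,k}$ contains every polynomial multiple of $g$. By (F3), it is all of $L^2(\mu_{\beta})$. As the sectors are mutually orthogonal, their sum is $L^2(\mu_{\beta})$, and the $e_k$ span a dense subspace of $\V_Y$.

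\emph{Step 2: Eigenfunctions of $B$.} For $b>0$, completing the square and using (F2) and the homogeneity of $Y$ gives
\begin{equation}\label{eq:Hecke}
(2\pi)^{-d/2}\int_{\R^d}Y(\bb{t})e^{\bb{s}^{\top}\bb{t}-b\|\bb{t}\|^2/2}\,\rd\bb{t}=b^{-d/2}Y(\bb{s}/b)e^{\|\bb{s}\|^2/(2b)}=b^{-a}Y(\bb{s})e^{\|\bb{s}\|^2/(2b)}.
\end{equation}
For $0\leq z\leq1$, take
\[
b=q+q^{-1}-\sigma(z)=\frac{1-\rho^2z}{q(1-\rho z)}=\frac{1}{\sigma(\rho z)}.
\]
Then \eqref{eq:weight} and \eqref{eq:Hecke} give
\[
(BG_z)(\bb{s})=\beta^{-d}(1-\rho z)^{-a}b^{-a}\,Y(\bb{s})g(\bb{s})e^{\sigma(\rho z)\|\bb{s}\|^2/2}=c_{\beta}q^{\ell}G_{\rho z}(\bb{s}),
\]
because $\beta^{-d}q^a=c_{\beta}q^{\ell}$. Comparing powers of $z$, we obtain
\begin{equation}\label{eq:eigen}
Be_k=c_{\beta}q^{\ell}\rho^ke_k.
\end{equation}
These eigenvalues are distinct and $B$ is self-adjoint, so the $e_k$ are orthogonal in $L^2(\mu_{\beta})$.

\emph{Step 3: Norms.} By \eqref{eq:eigen} and Proposition~\ref{prop:projection}, $e_k$ lies in $\F$, and
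\begin{equation}\label{eq:transfer}
\langle e_k,h\rangle_{\beta}=c_{\beta}q^{\ell}\rho^k\langle e_k,h\rangle_{\F},\qquad h\in\F.
\end{equation}
Hence the family of all $e_{Y,k}$, being orthogonal and complete in $L^2(\mu_{\beta})$, is also orthogonal and complete in $\F$. The case $n=0$ of \eqref{eq:key} gives $\langle e_k,e_k\rangle_{\beta}=(1-\rho)^{-a}\langle e_k,Yg\rangle_{\beta}$, and \eqref{eq:transfer} carries this equality over to $\F$.

In $\F$, the right-hand side can be read off. By \eqref{eq:G}, the power series of $e_k/g$ is $w_{a,k}Y$ plus terms of degree greater than $\ell$. After multiplication by $g$, those terms are orthogonal to $Yg$ in $\F$. Therefore
\[
\|e_k\|_{\F}^2=(1-\rho)^{-a}\|Yg\|_{\F}^2\;w_{a,k}.
\]
Thus $J_Y:\mathcal{S}_a\to\F$ is a positive multiple of an isometry, its range lies in $\V_Y$, and $\F$ is the orthogonal sum of these ranges over $Y\in\mathcal{Y}$.

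\emph{Step 4: The projection.} By (F1), the null space of $P$ is spanned by the functions $\|\bb{t}\|^{2i}Yg$ with $Y\in\mathcal{Y}$ and $i<r_{\deg Y}$. By \eqref{eq:key}, those with a given $Y$ span the image under $J_Y$ of the polynomial sequences of degree less than $r$. Together with Step~3, this shows that $PJ_Y=J_Y\Pi_{a,r}$. From \eqref{eq:APB} and \eqref{eq:eigen}, it follows that
\begin{equation}\label{eq:intertwine}
AJ_Y=c_{\beta}q^{\ell}J_Y\Pi_{a,r}D.
\end{equation}
The $e_k$ span a dense subspace of $\V_Y$, and $A$ is bounded from $L^2(\mu_{\beta})$ to $\F$. Hence $A\V_Y\subseteq J_Y\mathcal{N}_{a,r}\subseteq\V_Y$. In particular, every eigenfunction in $\V_Y$ with a positive eigenvalue equals $J_Yu$ for a unique $u\in\mathcal{N}_{a,r}$, and \eqref{eq:intertwine} gives the asserted bijection. \qed

\subsection{Proof of Lemma~\ref{lem:compression}}\label{subsec:compression}

Write $w_k=w_{a,k}$, $\mathcal{N}=\mathcal{N}_{a,r}$, and $C=C_{a,r}$. Every $u\in\mathcal{N}$ satisfies $\sum_kw_ku_k=0$, so
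\begin{equation}\label{eq:support}
\text{a nonzero element of $\mathcal{N}$ has at least two nonzero coordinates.}
\end{equation}
The operator $C$ is compact and self-adjoint on the infinite-dimensional space $\mathcal{N}$. Its Rayleigh quotient
\[
\mathcal{R}(u)=\frac{\sum_k\rho^kw_ku_k^2}{\sum_kw_ku_k^2}
\]
is a weighted mean of the numbers $\rho^k$ over the support of $u$, and so is positive. The spectral theorem provides an orthonormal eigenbasis $u^{(0)},u^{(1)},\ldots$ with eigenvalues $x_0\geq x_1\geq\cdots>0$.

(i) The span of $u^{(0)},\ldots,u^{(m)}$ contains a nonzero $u$ with $u_k=0$ for all $k<m$. For this $u$, \eqref{eq:support} gives $x_m\leq\mathcal{R}(u)<\rho^m$. The sequences supported on $\{0,\ldots,m+r\}$ form a space of dimension $m+r+1$, which therefore contains a nonzero $u\in\mathcal{N}$ orthogonal to $u^{(0)},\ldots,u^{(m-1)}$. For this $u$, \eqref{eq:support} gives $x_m\geq\mathcal{R}(u)>\rho^{m+r}$.

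(ii) By the definition of $C$, a sequence $u\in\mathcal{N}$ satisfies $Cu=xu$ if and only if
\begin{equation}\label{eq:sequence}
(\rho^k-x)u_k=p(k),\qquad k\in\N_0,
\end{equation}
for a polynomial $p$ of degree less than $r$. Write $x=\rho^{\kappa}$ with $\kappa\in\R$, and suppose that the coefficient of $k^{r-1}$ in $p$ vanishes. Then $(k-\kappa)p(k)$ has degree less than $r$, so
\[
0=\sum_kw_ku_k(k-\kappa)p(k)=\sum_kw_ku_k^2\,(k-\kappa)(\rho^k-\rho^{\kappa}).
\]
Since $(k-\kappa)(\rho^k-\rho^{\kappa})<0$ for $k\neq\kappa$, at most one coordinate of $u$ is nonzero, and $u=0$ by \eqref{eq:support}. The coefficient of $k^{r-1}$ in $p$ is thus an injective linear functional on the eigenspace, which proves simplicity.

(iii) If $x>0$ is not a pole, then $\inf_k|\rho^k-x|>0$. For each $p(k)=\sum_{j<r}\gamma_jk^j$, equation \eqref{eq:sequence} then has the unique solution $u_k=p(k)/(\rho^k-x)$ in $\mathcal{S}_a$, which is nonzero if and only if $p$ is. It belongs to $\mathcal{N}$ exactly when $\sum_{j<r}\Q_{a,i+j}(x)\gamma_j=0$ for all $i<r$.

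(iv) Let $r=2$ and $x=\rho^m$. For an eigenvector, \eqref{eq:sequence} forces $p(m)=0$, and $p\neq0$ by the proof of (ii). After scaling, $p(k)=k-m$. With this $p$, the solutions of \eqref{eq:sequence} are given by $u_k=(k-m)/(\rho^k-\rho^m)$ for $k\neq m$, with $u_m$ arbitrary, and they lie in $\mathcal{S}_a$. Such a solution belongs to $\mathcal{N}$ exactly when it is orthogonal to the two sequences $1$ and $k-m$. The first condition can always be met by the choice of $u_m$. The second does not involve $u_m$ and is the stated equation. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:main}

By Propositions~\ref{prop:projection} and~\ref{prop:model}, $A$ is nonnegative, trace class, and injective, and it is the orthogonal sum of its restrictions to the sectors. There are $h_{d,\ell}$ sectors of degree $\ell$. On each of them, the eigenvalues of $A$ are those of $c_{\beta}q^{\ell}C_{d/2+\ell,r_{\ell}}$, with the same multiplicities.

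For $\ell\geq3$, this operator is $c_{\beta}q^{\ell}D$, which gives (i). For $\ell\in\{1,2\}$, apply Lemma~\ref{lem:compression} with $r=1$. It shows that $C_{d/2+\ell,1}$ has one simple eigenvalue in each interval $(\rho^{m+1},\rho^m)$ and no others, and that these eigenvalues are exactly the positive zeros of $\Q_{d/2+\ell,0}$. Since $h_{d,1}=d$ and $h_{d,2}=(d-1)(d+2)/2$, parts (ii) and (iii) follow. For $\ell=0$, the lemma with $r=2$ gives simplicity and \eqref{eq:interlacing}--\eqref{eq:pole}. All sectors have now been counted, and $\lambda_{0,m}\to0$, so (v) holds.

Only the assertion about $\mathcal{D}_0$ is left. The weights $\pi_k$ form a negative binomial law with mean $\bar k=d\rho/\{2(1-\rho)\}$ and standard deviation $s=q\sqrt{d/2}/(1-\rho)$, and $y_k=(\bar k-k)/s$. Hence $\sum_k\pi_k\bb{v}_k\bb{v}_k^{\top}=I_2$, as noted by \citet{Ebner2026}. At $z=1/(c_{\beta}x)$, the matrix in \eqref{eq:D0} is therefore $-x\sum_k\pi_k\bb{v}_k\bb{v}_k^{\top}/(\rho^k-x)$. For any fixed $m\in\N_0$, the vector $\bb{v}_k$ is the image of $(1,k-m)^{\top}$ under a matrix that does not depend on $k$ and has determinant $-1/s$. Consequently,
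\begin{equation}\label{eq:D0.Hankel}
\mathcal{D}_0\Big(\frac{1}{c_{\beta}x}\Big)=\frac{(1-\rho)^dx^2}{s^2}\,(1/x;\rho)_{\infty}\,\big\{S_0(x)S_2(x)-S_1(x)^2\big\},
\end{equation}
where $S_j(x)\leqdef\sum_k(k-m)^jw_{d/2,k}/(\rho^k-x)$.

Taking $m=0$ shows that, away from the poles, \eqref{eq:D0.Hankel} vanishes exactly when the determinant in Lemma~\ref{lem:compression}(iii) does. For general $m$, the functions $S_1$ and $S_2$ are holomorphic at $x=\rho^m$, while $S_0$ has a simple pole there and $(1/x;\rho)_{\infty}$ has a simple zero. The singularity of \eqref{eq:D0.Hankel} at $\rho^m$ is thus removable, and its value there is a nonzero multiple of $S_2(\rho^m)$, which is the sum in \eqref{eq:pole}. This completes the proof of (iv) and of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:HZ}}\label{subsec:HZ}

We first check the Gram form of \eqref{eq:HZ}, by the same Gaussian moments as \citet{Ebner2026}. For $j\in\{1,2\}$, the measure $g^j\,\rd\mu_{\beta}$ is $(1+j\beta^2)^{-d/2}$ times $N_d(\bb{0},\tau_jI_d)$. If $\bb{Z}\sim N_d(\bb{0},\tau I_d)$ and $M,M'$ are symmetric, then
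\begin{align*}
\EE\{\Phi_{\bb{Z}}(\bb{x})\Phi_{\bb{Z}}(\bb{y})\}&=e^{-\tau\|\bb{x}-\bb{y}\|^2/2},\\
\EE\{\Phi_{\bb{Z}}(\bb{x})\,(1,\ \bb{Z},\ \bb{Z}\bb{Z}^{\top})\}&=e^{-\tau\|\bb{x}\|^2/2}\,(1,\ \tau\bb{x},\ \tau I_d-\tau^2\bb{x}\bb{x}^{\top}),\\
\EE\{(\bb{Z}^{\top}M\bb{Z})(\bb{Z}^{\top}M'\bb{Z})\}&=\tau^2\{\tr M\tr M'+2\tr(MM')\}.
\end{align*}
Multiply out $\zeta(\bb{x},\bb{t})\zeta(\bb{y},\bb{t})$ and integrate with respect to $\mu_{\beta}$, using these formulas with $\tau=\beta^2,\tau_1,\tau_2$, respectively. The result is \eqref{eq:HZ}, so $\widetilde A$ has kernel $\int\zeta(\bb{x},\bb{t})\zeta(\bb{y},\bb{t})\,\rd\mu_{\beta}(\bb{t})$.

The Hermite polynomials $H_{\bb{\nu}}\leqdef(-1)^{|\bb{\nu}|}(\partial^{\bb{\nu}}g)/(g\sqrt{\bb{\nu}!})$ form an orthonormal basis of $L^2(\mu_1)$. Integration by parts gives $\int e^{\ii\bb{t}^{\top}\bb{x}}H_{\bb{\nu}}(\bb{x})\,\rd\mu_1(\bb{x})=\ii^{|\bb{\nu}|}\phi_{\bb{\nu}}(\bb{t})$. Hence $\Phi_{\bb{t}}=\sum_{\bb{\nu}}\epsilon_{\bb{\nu}}\phi_{\bb{\nu}}(\bb{t})H_{\bb{\nu}}$ with $\epsilon_{\bb{\nu}}=(-1)^{\lfloor|\bb{\nu}|/2\rfloor}$. The terms with $|\bb{\nu}|\leq2$ add up to the function subtracted in the definition of $\zeta$, so
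\[
\zeta(\cdot,\bb{t})=\Pi_{\geq3}\Phi_{\bb{t}},\qquad\X f=\sum_{|\bb{\nu}|\geq3}\epsilon_{\bb{\nu}}\langle f,H_{\bb{\nu}}\rangle_1\,\phi_{\bb{\nu}}.
\]
By Proposition~\ref{prop:projection} and \eqref{eq:AB}, the second formula shows that $\X$ is Hilbert--Schmidt, that $\X\X^*=A$, and that $\ker\X=\mathcal{P}_{\leq2}$. The Gram form gives $\widetilde A=\X^*\X$. By the first formula, $\X=\X_0\Pi_{\geq3}$, where $\X_0$ has kernel $\Phi_{\bb{t}}(\bb{x})$ and satisfies $\X_0^*\X_0=\widetilde B$. This proves (i) and (iii).

Parts (ii) and (iv) follow from the singular value decomposition of $\X$, whose range is dense because $A$ is injective. The traces and Fredholm determinants agree by (ii). Finally, \eqref{eq:AB} gives
\[
\tr A=\int_{\R^d}K(\bb{t},\bb{t})\,\rd\mu_{\beta}(\bb{t})=1-(1+2\beta^2)^{-d/2}\,\EE\big(1+\|\bb{Z}\|^2+\tfrac12\|\bb{Z}\|^4\big)
\]
with $\bb{Z}\sim N_d(\bb{0},\tau_2I_d)$, which is the value in (v). \qed

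\section{The common limiting null distribution}\label{sec:limit}

By Theorems~\ref{thm:main} and~\ref{thm:HZ}, both operators lead to the representation
\[
T_{\beta}(d)\stackrel{\mathcal{D}}{=}\sum_{\ell=0}^{\infty}\sum_{m=0}^{\infty}c_{\beta}q^{\ell}x_{\ell,m}W_{\ell,m}.
\]
Here $x_{\ell,0}>x_{\ell,1}>\cdots$ are the eigenvalues of $C_{d/2+\ell,r_{\ell}}$, and the $W_{\ell,m}$ are independent chi-square variables with $h_{d,\ell}$ degrees of freedom, equal to zero when $h_{d,\ell}=0$. The eigenfunctions of $A$ are the series $\sum_ku_ke_{Y,k}$, with $u$ a coordinate vector when $\ell\geq3$ and with $u$ as constructed in Section~\ref{subsec:compression} otherwise.

\begin{remark}[Corrections of any order]
Replace the braces in \eqref{eq:K} by $\sum_{j\leq n}(\bb{s}^{\top}\bb{t})^j/j!$ for some $n\in\N_0$. Propositions~\ref{prop:projection} and~\ref{prop:model} remain valid, with the same proofs, if $P$ deletes the terms with $|\bb{\nu}|\leq n$, the factor $t_1^3$ is replaced by $t_1^{n+1}$, and $r_{\ell}$ counts the $i\in\N_0$ with $\ell+2i\leq n$. Lemma~\ref{lem:compression}(i)--(iii) then gives simplicity, strict interlacing, and a Hankel determinant equation within every affected sector, in all dimensions. For $d=1$, \citet{Gkoumas2026} prove the stronger statement that the whole positive spectrum of such a kernel is simple.
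\end{remark}

\section*{Statement of AI use}

The arguments and the text of this paper were produced by an AI system.

\end{document}
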